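\documentclass[envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,stmaryrd}
\usepackage{url}

\newcommand{\LTL}{\ensuremath{\mathrm{LTL}}}
\newcommand{\teamltl}{\ensuremath{\mathrm{TeamLTL}}}
\newcommand{\hyltl}{\ensuremath{\mathrm{HyperLTL}}}
\newcommand{\ldc}{\ensuremath{\text{left-dc--}\mathrm{TeamLTL}({\sim})}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\PBC}{\mathrm{PBC}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\clor}{\varovee}
\newcommand{\cneg}{{\sim}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A Short Proof of Two Correspondences between Fragments of
Set-Based Asynchronous TeamLTL and HyperLTL}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Two Correspondences}
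\institute{}
\maketitle

\begin{abstract}
Team semantics and trace quantification are two ways of making linear
temporal logic (LTL) speak about sets of traces. Kontinen, Sandstr\"om and
Virtema connected the two for the set-based asynchronous team semantics.
They showed that TeamLTL with the Boolean disjunction has the expressive
power of the positive Boolean closure of HyperLTL with one universal
quantifier. With the Boolean negation, barred from the scope of Global and
from the left argument of Until, it has the power of the full Boolean
closure of that fragment. Their proof rests on flatness, downward closure
and two normal form theorems, each established by its own induction. We
prove both correspondences from the definitions, with one induction. The
idea is that the teams witnessing a splitting disjunction or an Until can
be enlarged until they are LTL-definable from the original team. They can
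then be eliminated by a substitution.
\end{abstract}

\section{Introduction}

Since the work of Pnueli~\cite{Pnueli}, linear temporal logic (\LTL) has
been a standard language for specifying reactive systems. An \LTL-formula
constrains one execution at a time. Many requirements, notably in
information flow security, constrain the set of executions as a whole, and
Clarkson and Schneider~\cite{CS} named these \emph{hyperproperties}. One
way to express them is to add quantifiers over traces, which leads to
\hyltl~\cite{Hyper}. Another is to keep the syntax of \LTL{} and evaluate
formulae on sets of traces, called teams, which leads to
\teamltl~\cite{KMVZ}.

How the two approaches compare depends on how time passes in a team. Krebs
et al.~\cite{KMVZ} showed that synchronous \teamltl{} is incomparable with
\hyltl, whereas asynchronous \teamltl{} is no stronger than \LTL. Kontinen,
Sandstr\"om and Virtema~\cite{KSV23} introduced a set-based asynchronous
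semantics, the one used throughout this article, and studied the extensions
by the Boolean disjunction $\clor$ and the Boolean negation $\cneg$.
In~\cite{KSV24} they proved that
\[
  \teamltl(\clor)\equiv\PBC(\forall\hyltl)
\]
and
\[
  \ldc\equiv\BC(Q\hyltl)\equiv\BC(\forall\hyltl).
\]
Here $\forall\hyltl$ has a single universal quantifier, $Q\hyltl$ has a
single quantifier of either kind, and (P)BC is the (positive) Boolean
closure. The left-downward closed fragment (left-dc) forbids $\cneg$ under
$\G$ and in the left argument of $\U$.

Their proof is the only one known to us. It draws on four inductions
from~\cite{KSV23}: flatness of \teamltl, downward closure of
$\teamltl(\clor)$, a disjunctive normal form for $\teamltl(\clor)$, and a
quasi-flat normal form for the left-downward closed fragment (Theorems 5,
8, 10 and 14 of the arXiv version). The last of these restores the shape
$\clor_i(\alpha_i\wedge\bigwedge_j\exists\beta_{i,j})$ after every
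connective. The normal forms are then translated into \hyltl.

\textbf{Our contribution.}
We prove both correspondences with a single induction, using none of these
four results. Two observations make this possible. First, a Boolean
combination of universal statements keeps its truth value when traces are
added to a team, provided the new traces obey those of the statements that
were true. Hence the teams that witness $\phi\vee\psi$ or $\phi\U\psi$ can
be enlarged to one of finitely many teams that are \LTL-definable from the
original one. Second, evaluating a sentence in such a team amounts to a
substitution in its atoms, and substitution commutes with all Boolean
connectives. Negation therefore needs no work, and the existential
conjuncts $\exists\beta_{i,j}$ never have to be tracked. Downward closure
and flatness are read off the translation.

Several ingredients have precedents. The use of a largest set of time
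points for $\G$ and for the left argument of $\U$ is taken from the proof
of~\cite[Theorem~10]{KSV23}. Restricting a team to the members that satisfy
a flat formula is a familiar device~\cite{Galliani,LuckCan}. The first
observation is an elementary relative of the invariance of modal team
logics under bounded team bisimulation~\cite{HLSV,KMSV}, and the reduction
of a team logic to a Boolean closure of flat formulae appears in the work
of L\"uck~\cite{LuckAx}.

\section{Preliminaries}

We use the logics of~\cite{KSV24}. Fix a nonempty set $\ap$ of
propositions. The \LTL-formulae are given by
\[
  \alpha ::= p\mid\neg p\mid\alpha\wedge\alpha\mid\alpha\vee\alpha\mid
  \X\alpha\mid\G\alpha\mid\alpha\U\alpha \qquad (p\in\ap).
\]
A \emph{trace} is a sequence $t\in(2^{\ap})^\omega$, its suffix from
position $m$ is $t[m,\infty]$, and a \emph{team} is a set of traces. We
write $\sem{\alpha}$ for the set of traces that satisfy $\alpha$ in the
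classical sense. In particular, $t\in\sem{\alpha\U\beta}$ if and only if
some $m\in\N$ \emph{witnesses $\alpha\U\beta$ on $t$}, meaning that
$t[m,\infty]\in\sem{\beta}$ and $t[k,\infty]\in\sem{\alpha}$ for all $k<m$.
We put $\top:=p\vee\neg p$. The expressions $\neg\alpha$ and
$\alpha\to\beta$ stand for their classical negation normal forms, which
exist because $\neg\G\alpha$ is equivalent to $\top\U\neg\alpha$ and
$\neg(\alpha\U\beta)$ to
$\G\neg\beta\vee(\neg\beta\U(\neg\alpha\wedge\neg\beta))$.

A \emph{time function} $f$ on a team $T$ assigns a nonempty set
$f(t)\subseteq\N$ to each $t\in T$. Let
\[
  T[f,\infty]:=\{t[m,\infty]\mid t\in T,\ m\in f(t)\},\qquad
  T_f:=\{t\in T\mid f(t)\neq\{0\}\}.
\]
We write $T[1,\infty]$ and $T[\N,\infty]$ when $f$ is constantly $\{1\}$
and $\N$, respectively. For a time function $f'$ on $T_f$, we write $f'<f$
if the following holds for all $t\in T_f$: $\min f'(t)\le\min f(t)$, and if
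$f(t)$ is finite, then so is $f'(t)$ and $\max f'(t)<\max f(t)$.

\begin{definition}[Set-based asynchronous semantics]
For a team $T$ and a literal $l$,
\begin{align*}
 T&\models l &&\Leftrightarrow&& T\subseteq\sem{l}\\
 T&\models\phi\wedge\psi &&\Leftrightarrow&&
    T\models\phi\text{ and }T\models\psi\\
 T&\models\phi\vee\psi &&\Leftrightarrow&&
    T=T_1\cup T_2\text{ for some }T_1\models\phi\text{ and }T_2\models\psi\\
 T&\models\X\phi &&\Leftrightarrow&& T[1,\infty]\models\phi\\
 T&\models\G\phi &&\Leftrightarrow&&
    T[f,\infty]\models\phi\text{ for every time function $f$ on }T\\
 T&\models\phi\U\psi &&\Leftrightarrow&&
    \text{for some time function $f$ on $T$, }T[f,\infty]\models\psi,
    \text{ and}\\
  & && && T_f=\emptyset\text{ or }T_f[f',\infty]\models\phi
    \text{ for all }f'<f\\
 T&\models\phi\clor\psi &&\Leftrightarrow&&
    T\models\phi\text{ or }T\models\psi\\
 T&\models\cneg\phi &&\Leftrightarrow&& T\not\models\phi.
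\end{align*}
\end{definition}

The logic $\teamltl(\clor)$ adds $\clor$ to the grammar of \LTL. The logic
$\ldc$ adds both $\clor$ and $\cneg$, but in every subformula $\G\phi$ or
$\phi\U\psi$ the formula $\phi$ must be free of $\cneg$.

On the side of \hyltl{} we need only one trace variable $\pi$. A
quantifier-free formula in $\pi$ is, up to the usual abbreviations, an
\LTL-formula $\gamma$ with each $p$ written as $p_\pi$. We denote its
universal and existential closures by $\forall\gamma$ and $\exists\gamma$.
They hold in $T$ if $T\subseteq\sem{\gamma}$ and if
$T\cap\sem{\gamma}\neq\emptyset$, respectively.

\begin{definition}[Boolean closures]
The sentences of $\BC(\forall\hyltl)$, from now on just \emph{sentences},
are built from \emph{atoms} $\forall\gamma$ with the classical connectives
$\wedge$, $\vee$ and $\neg$. A sentence is \emph{positive} if it is built
from atoms with $\wedge$ and $\vee$ alone. The positive sentences form
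$\PBC(\forall\hyltl)$. The logic $\BC(Q\hyltl)$ also allows
$\exists\gamma$ as a building block.
\end{definition}

We use $A,B$ for sentences and write $T\Vdash A$ if $A$ is true in $T$.
Like atoms, positive sentences hold in the empty team and are preserved
under subteams. Two formulae are \emph{equivalent} if they hold in the same
teams, and $\mathcal L\equiv\mathcal L'$ means that every formula of either
logic has an equivalent in the other.

\section{Correspondence between TeamLTL and HyperLTL}

We begin with the two observations from the introduction. Both concern
sentences only.

Let $\forall\gamma_1,\dots,\forall\gamma_n$ be the distinct atoms of $A$.
Call $I\subseteq\{1,\dots,n\}$ \emph{good} if $A$, read as a propositional
formula, is true when exactly the atoms with index in $I$ are true. Define
the finite set of \LTL-formulae
\[
  H(A):=\Big\{\bigwedge_{i\in I}\gamma_i \Bigm| I\text{ is good}\Big\},
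\]
where the empty conjunction is $\top$. Note that
$H(\forall\gamma)=\{\gamma\}$.

\begin{lemma}[Enlargement]\label{lem:enl}
Let $A$ be a sentence.
\begin{enumerate}
\item[(a)] If $W\Vdash A$, then there is $\alpha\in H(A)$ such that
$W\subseteq\sem{\alpha}$ and every team $V$ with
$W\subseteq V\subseteq\sem{\alpha}$ satisfies $A$.
\item[(b)] If $A$ is positive and $\alpha\in H(A)$, then every team
$V\subseteq\sem{\alpha}$ satisfies $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\alpha=\bigwedge_{i\in I}\gamma_i$, then every $V\subseteq\sem{\alpha}$
satisfies all atoms with index in $I$. This gives (b), since a positive $A$
is monotone in its atoms. For (a), let $I$ index the atoms true in $W$. An
atom that fails in $W$ also fails in $V\supseteq W$, so $V$ and $W$ satisfy
the same atoms of $A$. \qed
\end{proof}

We write $A[\gamma\mapsto h(\gamma)]$ for the result of replacing each atom
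$\forall\gamma$ of $A$ by $\forall h(\gamma)$. This operation preserves
positivity. For \LTL-formulae $\alpha$ and $\beta$, let
\[
  T_{\alpha,\beta}:=\{t[m,\infty]\mid t\in T\text{ and $m$ witnesses
  $\alpha\U\beta$ on $t$}\}.
\]

\begin{lemma}[Substitution]\label{lem:sub}
For every sentence $A$, team $T$ and \LTL-formulae $\alpha,\beta$,
\begin{align}
 T[1,\infty]\Vdash A &\iff T\Vdash A[\gamma\mapsto\X\gamma],
   \label{eq:X}\\
 T[\N,\infty]\Vdash A &\iff T\Vdash A[\gamma\mapsto\G\gamma],
   \label{eq:G}\\
 T\cap\sem{\alpha}\Vdash A &\iff T\Vdash A[\gamma\mapsto(\alpha\to\gamma)],
   \label{eq:R}\\
 T_{\alpha,\beta}\Vdash A &\iff
   T\Vdash A[\gamma\mapsto\neg(\alpha\U(\beta\wedge\neg\gamma))].
   \label{eq:W}
\end{align}
\end{lemma}
\begin{proof}
Both sides commute with the Boolean connectives, so we may assume that
$A=\forall\gamma$. Then \eqref{eq:X}--\eqref{eq:R} restate the classical
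meaning of $\X$, $\G$ and $\to$. For \eqref{eq:W}, some member of
$T_{\alpha,\beta}$ falsifies $\gamma$ if and only if some member of $T$
satisfies $\alpha\U(\beta\wedge\neg\gamma)$. \qed
\end{proof}

We can now carry out the induction.

\begin{proposition}\label{prop:main}
Every formula $\theta$ of $\ldc$ is equivalent to a sentence. The sentence
can be chosen positive if $\theta$ is free of $\cneg$, and it can be chosen
to be $\forall\theta$ if $\theta$ is an \LTL-formula.
\end{proposition}
\begin{proof}
A literal $l$ is equivalent to $\forall l$. Let $A$ and $B$ be the
sentences that the induction hypothesis gives for $\phi$ and $\psi$. Then
$\phi\wedge\psi$, $\phi\clor\psi$ and $\cneg\phi$ are equivalent to
$A\wedge B$, $A\vee B$ and $\neg A$. By \eqref{eq:X}, $\X\phi$ is
equivalent to $A[\gamma\mapsto\X\gamma]$.

\smallskip\noindent\emph{Case $\G\phi$.}
Here $A$ is positive, so it is preserved under subteams. As $T[\N,\infty]$
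is the largest of the teams $T[f,\infty]$, the formula $\G\phi$ is
equivalent to $A[\gamma\mapsto\G\gamma]$ by \eqref{eq:G}.

\smallskip\noindent\emph{Case $\phi\vee\psi$.}
We take the sentence
\begin{equation}\label{eq:or}
  \bigvee_{\alpha\in H(A),\ \beta\in H(B)}
  \Big(\forall(\alpha\vee\beta)\wedge A[\gamma\mapsto(\alpha\to\gamma)]
  \wedge B[\gamma\mapsto(\beta\to\gamma)]\Big).
\end{equation}
By \eqref{eq:R}, the disjunct for $(\alpha,\beta)$ says that
$T\cap\sem{\alpha}$ and $T\cap\sem{\beta}$ cover $T$ and satisfy $A$ and
$B$, respectively. This implies $T\models\phi\vee\psi$.

Conversely, let $T=T_1\cup T_2$ with $T_1\Vdash A$ and $T_2\Vdash B$.
Choose $\alpha\in H(A)$ for $T_1$ and $\beta\in H(B)$ for $T_2$ by
Lemma~\ref{lem:enl}(a). Since
$T_1\subseteq T\cap\sem{\alpha}\subseteq\sem{\alpha}$ and
$T_2\subseteq T\cap\sem{\beta}\subseteq\sem{\beta}$, the disjunct for
$(\alpha,\beta)$ holds.

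\smallskip\noindent\emph{Case $\phi\U\psi$.}
Again $A$ is positive. We take the sentence
\begin{equation}\label{eq:until}
  \bigvee_{\alpha\in H(A),\ \beta\in H(B)}
  \Big(\forall(\alpha\U\beta)\wedge
  B[\gamma\mapsto\neg(\alpha\U(\beta\wedge\neg\gamma))]\Big).
\end{equation}
By \eqref{eq:W}, the disjunct for $(\alpha,\beta)$ says that
$\alpha\U\beta$ has a witness on every $t\in T$ and that
$T_{\alpha,\beta}\Vdash B$. If this holds, let $f(t)$ be the set of all
witnesses on $t$. Then $T[f,\infty]=T_{\alpha,\beta}\Vdash B$. If $f'<f$,
then each element of $f'(t)$ is smaller than some element of $f(t)$. Hence
$T_f[f',\infty]\subseteq\sem{\alpha}$, and this team satisfies $A$ by
Lemma~\ref{lem:enl}(b). Thus $T\models\phi\U\psi$.

Conversely, let $f$ be as in the clause for $T\models\phi\U\psi$. For
$t\in T_f$ put $f'(t):=\{k\mid k<m\text{ for some }m\in f(t)\}$. Then
$f'<f$, so $T_f[f',\infty]\Vdash A$. (If $T_f=\emptyset$, this holds
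because $A$ is positive.) Choose $\alpha\in H(A)$ for $T_f[f',\infty]$ and
$\beta\in H(B)$ for $T[f,\infty]$ by Lemma~\ref{lem:enl}(a). Then for all
$t\in T$, every $m\in f(t)$ witnesses $\alpha\U\beta$ on $t$. Hence
$T\Vdash\forall(\alpha\U\beta)$ and
$T[f,\infty]\subseteq T_{\alpha,\beta}\subseteq\sem{\beta}$. The choice of
$\beta$ now gives $T_{\alpha,\beta}\Vdash B$.

\smallskip\noindent\emph{The shape of the sentence.}
An empty disjunction in \eqref{eq:or} or \eqref{eq:until} is read as
$\neg\forall\top$. It does not arise for positive $A$ and $B$, by
Lemma~\ref{lem:enl}(a) with $W=\emptyset$. So every case except $\cneg$
preserves positivity. Finally, if $\theta$ is an \LTL-formula, then
$A=\forall\phi$ and $B=\forall\psi$. For $\X$ and $\G$ we have obtained
$\forall\theta$ itself, and $A\wedge B$ is equivalent to
$\forall(\phi\wedge\psi)$. The sentences \eqref{eq:or} and \eqref{eq:until}
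have the single disjunct with $\alpha=\phi$ and $\beta=\psi$. Its first
conjunct is $\forall\theta$, and its other conjuncts, namely
$\forall(\phi\to\phi)$ and $\forall(\psi\to\psi)$, or
$\forall\neg(\phi\U(\psi\wedge\neg\psi))$, are valid. \qed
\end{proof}

The two correspondences follow at once.

\begin{theorem}[{\cite[Theorems 11 and 13]{KSV24}}]\label{thm:main}
Under the set-based asynchronous semantics,
\begin{enumerate}
\item $\teamltl(\clor)\equiv\PBC(\forall\hyltl)$, and
\item $\ldc\equiv\BC(Q\hyltl)\equiv\BC(\forall\hyltl)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:main} translates the team logics into the stated
classes of sentences. Conversely, given a sentence, replace its outer
connectives $\vee$ and $\neg$ by $\clor$ and $\cneg$, and each atom
$\forall\gamma$ by $\gamma$. The result is equivalent to the sentence, by
the last claim of Proposition~\ref{prop:main}. It has no $\cneg$ under a
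temporal operator, and no $\cneg$ at all if the sentence is positive.
Lastly, $\BC(Q\hyltl)\equiv\BC(\forall\hyltl)$ because $\exists\gamma$ is
equivalent to $\neg\forall\neg\gamma$. \qed
\end{proof}

\section{Conclusion}

We have derived both correspondences of~\cite{KSV24} directly from the
semantics. The only connectives that quantify existentially over teams,
$\vee$ and $\U$, are handled by the same two steps: enlarge the witness,
then substitute. The restriction to left-downward closed formulae is used
only to know that $A$ is positive in the cases of $\G$ and $\U$.

The translations in both directions are computable, so decidability results
transfer between the logics as they do in~\cite{KSV24}. We have not tried
to keep the translation small. Theorem~\ref{thm:main} makes no claim about
size, and for the complexity bounds on $\teamltl(\clor)$ one should still
use the size estimate of~\cite[Theorem~10]{KSV23}.

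\begin{thebibliography}{99}

\bibitem{Hyper}
M.~R. Clarkson, B.~Finkbeiner, M.~Koleini, K.~K. Micinski, M.~N. Rabe, and
C.~S\'anchez. Temporal logics for hyperproperties. In \emph{POST 2014},
pages 265--284, 2014.

\bibitem{CS}
M.~R. Clarkson and F.~B. Schneider. Hyperproperties. \emph{Journal of
Computer Security}, 18(6):1157--1210, 2010.

\bibitem{Galliani}
P.~Galliani. Upwards closed dependencies in team semantics.
\emph{Information and Computation}, 245:124--135, 2015.

\bibitem{HLSV}
L.~Hella, K.~Luosto, K.~Sano, and J.~Virtema. The expressive power of modal
dependence logic. In \emph{Advances in Modal Logic 10}, 2014.
arXiv:1406.6266.

\bibitem{KMSV}
J.~Kontinen, J.-S. M\"uller, H.~Schnoor, and H.~Vollmer. A van Benthem
theorem for modal team semantics. In \emph{CSL 2015}. arXiv:1410.6648.

\bibitem{KSV23}
J.~Kontinen, M.~Sandstr\"om, and J.~Virtema. Set semantics for asynchronous
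TeamLTL: Expressivity and complexity. In \emph{MFCS 2023}, LIPIcs 272,
pages 60:1--60:14, 2023. Journal version: \emph{Information and
Computation}, 304:105299, 2025. Theorem numbers refer to arXiv:2304.10915.

\bibitem{KSV24}
J.~Kontinen, M.~Sandstr\"om, and J.~Virtema. A remark on the expressivity
of asynchronous TeamLTL and HyperLTL. In \emph{FoIKS 2024}, LNCS 14589,
pages 275--286, 2024. Theorem numbers refer to arXiv:2406.04833.

\bibitem{KMVZ}
A.~Krebs, A.~Meier, J.~Virtema, and M.~Zimmermann. Team semantics for the
specification and verification of hyperproperties. In \emph{MFCS 2018},
LIPIcs 117, pages 10:1--10:16, 2018.

\bibitem{LuckAx}
M.~L\"uck. Axiomatizations of team logics. \emph{Annals of Pure and Applied
Logic}, 169(9):928--969, 2018. arXiv:1602.05040.

\bibitem{LuckCan}
M.~L\"uck. Canonical models and the complexity of modal team logic. In
\emph{CSL 2018}. arXiv:1709.05253.

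\bibitem{Pnueli}
A.~Pnueli. The temporal logic of programs. In \emph{FOCS 1977}, pages
46--57, 1977.

\end{thebibliography}

\end{document}
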